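# Separable models on Lanczos subspaces can be attracted to nondegenerate saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The method of Brás, Martínez and Raydan minimizes a separable cubic model over a box whose axes are the Ritz vectors of a $p$-dimensional Lanczos subspace. We ask whether such a step amplifies the negative curvature that the subspace misses, as a Euclidean trust-region step does. It need not. Suppose that the initial radius of each iteration is a fixed multiple of the gradient norm, and that $2\le p\le n-2$. We find an open set of nonsingular indefinite matrices such that, for any function with locally Lipschitz Hessian, a stationary point with one of these Hessians attracts a truncated open cone of initial points. For suitable Hessians, the basin has lower density at least $1-Ce^{-cn}$ at the saddle. For a constant radius and odd $p\ge3$, we prove a finite-tolerance counterpart on quadratics. We also characterize, on quadratics, the smooth regularizations of the Ritz values that allow undetected convergence to a saddle from an open set. Exact arithmetic is assumed throughout.

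**Keywords:** Unconstrained minimization, trust-region methods, separable cubic models, Lanczos method, saddle points.

## 1 Introduction

Suppose that we wish to solve

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ has a locally Lipschitz Hessian that is available only through matrix-vector products. Building on [10], Brás, Martínez and Raydan [2] proposed an inexpensive iteration for (1). It runs $p\ll n$ Lanczos steps from the gradient and minimizes a cubic model that is separable in the Ritz basis. The trust region is a box in the same basis, so the subproblem splits into $p$ scalar problems.

The analysis in [2] gives first-order convergence and, under a lower bound on the initial radii, second-order conditions along the computed subspaces. Its authors regard a positive semidefinite limiting Hessian as very likely. There is a good reason to expect this. On a quadratic, a Lanczos step with a Euclidean trust region [8] never decreases the gradient component along the most negative eigenvector. The obstruction is the hard case, in which that component vanishes, and randomization is the usual remedy [3, 5]. For gradient descent with suitable step sizes, a random initial point already avoids strict saddles almost surely [9, 11], although escape may be slow [6].

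We ask whether this mechanism survives when the ball is replaced by the Ritz box. It does not. Clipping one Ritz coordinate can move a root of the residual polynomial to the negative axis, and the iteration then removes the gradient components whose eigenvalues lie near that root. The main difficulty is to show that this can continue forever, since a Lanczos process that resolves the positive spectrum too well will find the negative spectrum next.

Our results are as follows.

- Take the initial radius $\kappa\|\nabla f(x_k)\|$, as in the evaluation bound of [2, Theorem 2.2], and let $2\le p\le n-2$. Then nondegenerate saddles can attract open sets, for any bounded cubic parameters and for an open set of Hessians (Theorem 3.1). For suitable Hessians, a random point close to the saddle is attracted with probability exponentially close to one (Theorem 3.2).
- For odd $p\ge3$, the implemented method [2, Algorithm 3.1], run at constant radius, can be attracted to a ridge of an indefinite quadratic and follow it until it stops at the saddle (Theorem 4.1).
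- Suppose that each Ritz value $\theta>0$ is replaced by a larger curvature $1/\varphi(\theta)$, with $\varphi$ smooth, and that no clipping occurs. Undetected convergence to a saddle from an open set is impossible on quadratics if and only if $(-1)^{p-1}\varphi^{(p-1)}\ge0$ (Theorem 4.2).

None of this contradicts a theorem of [2]. Attraction to saddles is familiar for the pure Newton iteration, which does not enforce descent, and for projected gradient descent under constraints [12]. Here the problem is unconstrained, the Hessian is exact, and every step passes a sufficient decrease test. We know of no earlier example of this kind for a Lanczos trust-region method. Our analysis uses the two-cycles of restarted conjugate gradients found by Akaike [1] and Forsythe [7]; see [4] for the current state of that subject.

Section 2 states the algorithm and writes its step as a polynomial in the Hessian. Section 3 constructs the attracting saddles. Section 4 treats steps without a shrinking radius, and Section 5 lists what remains open.

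## 2 The algorithm and its residual polynomial

Norms are Euclidean. At a point $x$, let $g=\nabla f(x)\ne0$, $H=\nabla^2f(x)$ and

$$\mathcal K=\operatorname{span}\{g,Hg,\dots,H^{p-1}g\}.$$

If $\dim\mathcal K<p$, we lower $p$ for that iteration. The Ritz pairs $(\theta_i,q_i)$ are the eigenvalues and orthonormal eigenvectors of the compression of $H$ to $\mathcal K$. This compression is unreduced tridiagonal in the Lanczos basis. Hence the $\theta_i$ are distinct, and we may choose signs so that $b_i=q_i^Tg>0$. The model is

$$M(y)=\sum_{i=1}^p\Big(b_iy_i+\tfrac12\theta_iy_i^2+\tfrac16\rho_iy_i^3\Big),\qquad |\rho_i|\le\bar\rho. \tag{2}$$

The $\rho_i$ may depend on the whole history. In particular, the safeguarded secant values of [2] are allowed.

**Algorithm RB (Ritz box).** Let $\kappa>0$, $\alpha\in(0,1/2]$ and $x_0$ be given. For $k=0,1,\dots$:

**Step 1:** if $\nabla f(x_k)=0$, **stop**.

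**Step 2:** **form** (2) at $x_k$ and **set** $\delta=\kappa\|\nabla f(x_k)\|$.

**Step 3:** **minimize** $M(y)$ globally subject to $|y_i|\le\delta$, and **set** $s=\sum_i y_iq_i$.

**Step 4:** if $f(x_k+s)\le f(x_k)+\alpha M(y)$, **set** $x_{k+1}=x_k+s$. Otherwise **reduce** $\delta$ and return to Step 3.

This is [2, Algorithm 2.1] with the subspace, norm and model of [2, Section 3]. The first lemma is the standard interpolation property of Lanczos approximations; compare [13].

**Lemma 2.1** *Let $s=\sum_i y_iq_i$. Let $Q$ be the polynomial of degree less than $p$ with $Q(\theta_i)=-y_i/b_i$, and put $P(\lambda)=1-\lambda Q(\lambda)$. Then $s=-Q(H)g$ and $g+Hs=P(H)g$.*

*Proof.* If $T$ is the compression of $H$ to $\mathcal K$, then $H^jg=T^jg$ for $j<p$. Thus $Q(H)g=\sum_i Q(\theta_i)b_iq_i=-s$. □

We call $P$ the residual polynomial. The next lemma shows that the cubic terms and the acceptance test have little effect near a stationary point.

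**Lemma 2.2** *Let $y$ solve the problem in Step 3, and suppose that $\bar\rho\delta\le|\theta_i|/2$. If $\theta_i>0$, then*

$$\big|Q(\theta_i)-\min\{1/\theta_i,\ \delta/b_i\}\big|\le\bar\rho\delta/\theta_i^2 .$$

*If $\theta_i<0$ and $\bar\rho\delta^2<6b_i$, then $Q(\theta_i)=\delta/b_i$. Moreover, Algorithm RB accepts its first trial step at every point sufficiently close to a given stationary point.*

*Proof.* If $\theta_i>0$, the scalar model is strictly convex on $[-\delta,\delta]$. Its optimality condition reads

$$-y_i/b_i=\min\{1/(\theta_i+\rho_iy_i/2),\ \delta/b_i\},$$

which gives the estimate. If $\theta_i<0$, the scalar model is concave. Its value at $\delta$ exceeds its value at $-\delta$ by $2b_i\delta+\rho_i\delta^3/3>0$, so $y_i=-\delta$.

Finally, $-tg$ is feasible for $0<t\le\kappa$. A small fixed $t$ gives $M(y)\le-c\|g\|^2$ near the stationary point, whereas $f(x+s)-f(x)-M(y)=O(\|g\|^3)$. □

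For comparison, we record the familiar reason why a ball is safe.

**Proposition 2.1** *Let $f(x)=\frac12x^THx$, where the least eigenvalue $\lambda$ of $H$ is negative. Consider a step with*

$$y_i=-b_i/(\theta_i+\nu),\qquad \theta_i+\nu>0\quad\text{for all } i. \tag{3}$$

*It does not decrease the norm of the gradient component in the $\lambda$-eigenspace.*

*Proof.* Since $\lambda\le\theta_i$ for all $i$, Newton's interpolation formula gives

$$Q(\lambda)=\sum_{j=1}^{p}\frac{\prod_{i<j}(\theta_i-\lambda)}{\prod_{i\le j}(\theta_i+\nu)}>0 .$$

Hence $P(\lambda)>1$. □

The minimizer of the quadratic model over a ball has the form (3). So, on a quadratic, the initial points that it takes to the saddle lie in a proper subspace. With $\rho_i=0$, the same holds for the box when $p=1$. It also holds when $p=n$, because $\lambda$ is then a Ritz value whenever the component is nonzero.

## 3 Convergence to saddle points

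Let $x_*$ be a stationary point with nonsingular Hessian $H_*$. Near $x_*$, the quantities $\|g\|$ and $\|x-x_*\|$ are comparable, and there is $\Gamma\ge\bar\rho$ such that

$$\|H-H_*\|\le\Gamma\|g\|,\qquad \|\nabla f(x+s)-g-Hs\|\le\Gamma\|s\|^2 . \tag{4}$$

For a quadratic with $\bar\rho=0$, we take $\Gamma=0$. Steps of Algorithm RB have length $O(\|g\|)$, so iterates that start near $x_*$ remain near it as long as their gradients stay small.

We treat $p\ge3$ and $p=2$ by different constructions.

### 3.1 Subspaces of dimension at least three

Suppose that $H_*$ has distinct positive eigenvalues $\lambda_*$ and $\lambda_1<\dots<\lambda_p$, of any multiplicities. Call its other eigenvalues *hidden*. Write

$$g=u+w+h,\qquad w=w_1+\dots+w_p,$$

where $u$, $w_j$ and $h$ belong to $\lambda_*$, to $\lambda_j$ and to the hidden eigenvalues, respectively. We work in the regime $\|u\|\gg\|w\|\gg\|h\|$.

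The main variable is $z=(\log\|w_j\|^2)_{j=1}^p$, taken modulo multiples of $(1,\dots,1)$. Let $\pi_z$ be the monic orthogonal polynomial of degree $p-1$ for the masses $m_j=(\lambda_j-\lambda_*)^2e^{z_j}$ at the points $\lambda_j$. Its zeros satisfy

$$\lambda_1<t_1<\lambda_2<\dots<t_{p-1}<\lambda_p. \tag{5}$$

Put $\omega(\lambda)=\prod_j(\lambda-\lambda_j)$. Orthogonality is equivalent to $m_j\pi_z(\lambda_j)$ being proportional to $1/\omega'(\lambda_j)$. Therefore, modulo constant vectors,

$$z_j=\gamma_j-\log|\pi_z(\lambda_j)|,\qquad \gamma_j=-\log\big((\lambda_j-\lambda_*)^2|\omega'(\lambda_j)|\big). \tag{6}$$

Conversely, any zeros satisfying (5) give positive masses in this way. Thus $z$ and $(t_i)$ are smooth functions of each other.

If $\pi_z(\lambda_*)\ne0$ and $R\in[0,1]$, define

$$P_{z,R}(\lambda)=\ell(\lambda)\prod_{i=1}^{p-1}(1-\lambda/t_i), \tag{7}$$

where $\ell$ is the affine function determined by $\ell(0)=1$ and $P_{z,R}(\lambda_*)=R$. The following lemma shows that (7) approximates the residual polynomial.

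**Lemma 3.1** *Let $z$ range over a compact set on which $\pi_z(\lambda_*)\neq0$. Consider Step 3 with any radius $\delta>0$, and put*

$$\varepsilon=\frac{\|w\|}{\|u\|}+\frac{\|h\|}{\|w\|}+\frac{\Gamma\|u\|^2}{\|w\|}+\frac{\|w\|}{\delta}+\Gamma\delta,\qquad R=\max\Big\{0,\,1-\frac{\delta\lambda_*}{\|g\|}\Big\}.$$

*If $\varepsilon$ is small enough, the Ritz values are within $O(\varepsilon)$ of $\lambda_*,t_1,\dots,t_{p-1}$, and*

$$P=P_{z,R}+O(\varepsilon),\qquad \nabla f(x+s)=P(H_*)g+O(\Gamma\|u\|^2). \tag{8}$$

*The constants are locally uniform in the eigenvalues. They do not depend on $\Gamma$ or on the multiplicities.*

*Proof.* Put $v=(H-\lambda_*I)g$ and $v_*=(H_*-\lambda_*I)w$. By (4), we have $H=H_*+O(\varepsilon)$ and $v=v_*+O(\varepsilon\|w\|)$.

The space $\mathcal K$ is spanned by $g/\|u\|$ and $H^jv/\|w\|$, for $0\le j\le p-2$. These vectors are within $O(\varepsilon)$ of $u/\|u\|$ and $H_*^jv_*/\|w\|$. The Gram matrix of the latter vectors is nonsingular and depends continuously on $z$. The compression of $H_*$ to their span has the simple eigenvalues $\lambda_*,t_1,\dots,t_{p-1}$, and $u$ is an eigenvector for $\lambda_*$. This proves the claim about the Ritz values. It also gives $b_i=(1+O(\varepsilon))\|g\|$ for the Ritz value near $\lambda_*$.

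For the other Ritz values, the identity $(\theta_i-\lambda_*)b_i=q_i^Tv$ gives $b_i=O(\|w\|)=O(\varepsilon\delta)$. By Lemma 2.2, $P$ is $O(\varepsilon)$ at these values and $R+O(\varepsilon)$ at the remaining one. Since $P(0)=1$, interpolation at separated nodes gives the first part of (8). In particular, $Q$ is bounded. The second part now follows from Lemma 2.1 and (4). □

Let $\zeta(z,R)$ be the root of $\ell$, when it exists. As long as $P_{z,R}(\lambda_j)$ stays away from zero, (8) gives $z_j^+=z_j+2\log|P_{z,R}(\lambda_j)|+O(\varepsilon)$. By (6), this is

$$z^+=-z+F(\zeta(z,R))+O(\varepsilon),\qquad F_j(\zeta)=2\gamma_j+2\log|\lambda_j-\zeta|. \tag{9}$$

The reflection $z\mapsto-z$ corresponds to the classical two-cycle. Clipping adds a scalar feedback through $\zeta$, and we look for spectra at which this feedback is stabilizing.

A *configuration* consists of:

- a polynomial $P^\circ$ of degree $p$ with $P^\circ(0)=1$ and roots $\zeta<0<t_1<\dots<t_{p-1}$;
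- positive numbers $\lambda_j$ satisfying (5), with $|P^\circ(\lambda_j)|=r$ for all $j$;
- a number $\lambda_*>0$ with $P^\circ(\lambda_*)=R^\circ$, where $0<r<R^\circ\le1$.

Let $z^\circ$ correspond to $(t_i)$ through (6). Then $P_{z^\circ,R^\circ}=P^\circ$, and $z^\circ$ is a fixed point of (9) without its error term. We call the configuration *stable* if

$$\beta:=D_z\zeta(z^\circ,R^\circ)\,[F'(\zeta)]\in(0,2).$$

Multiplying all the roots and eigenvalues by a positive constant preserves this property. The next lemma supplies stable configurations.

**Lemma 3.2** *Let $p\ge3$.*

1. *For any prescribed roots $\zeta<0<t_1<\dots<t_{p-1}$, there is a stable configuration with $(R^\circ)^2<r<R^\circ<1$. Its eigenvalues $\lambda_j,\lambda_*$ can be taken arbitrarily close to $[t_1,t_{p-1}]$.*
2. *Every configuration with $\lambda_*>\lambda_p$ is stable. If $p$ is odd, there is such a configuration with $R^\circ=1$.*

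*Proof.* By interlacing,

$$\Psi(\lambda):=\frac{\omega(\lambda)}{(\lambda-\zeta)\prod_i(\lambda-t_i)}=1-\frac{c_0}{\lambda-\zeta}-\sum_{i=1}^{p-1}\frac{c_i}{\lambda-t_i},\qquad c_0,\dots,c_{p-1}>0 .$$

Differentiating (6) gives $dz_j=\sum_i dt_i/(\lambda_j-t_i)$. We also have $F_j'(\zeta)=-2/(\lambda_j-\zeta)$ and $\Psi(\lambda_j)=0$. Hence the direction $F'(\zeta)$ corresponds to $dt_i=2c_i/c_0$.

Put $\mu(t)=t(t-\lambda_*)$. Logarithmic differentiation of $P_{z,R}(\lambda_*)=R$ at fixed $R$ gives $d\zeta/\mu(\zeta)+\sum_i dt_i/\mu(t_i)=0$. Therefore

$$\beta=-\frac{2\mu(\zeta)}{c_0}\sum_{i=1}^{p-1}\frac{c_i}{\mu(t_i)}. \tag{10}$$

For part 1, let $R^\circ\to0$ and $r=(R^\circ)^{3/2}$. Solve $|P^\circ|=r$ for $\lambda_1$ just to the left of $t_1$, and for $\lambda_{i+1}$ just to the right of $t_i$. Since $P^\circ$ increases through $t_2$, we can solve $P^\circ(\lambda_*)=R^\circ$ just to the right of $t_2$.

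Then $c_0\to t_1-\zeta$, all other $c_i$ are $O(r)$, and $c_2$ is of exact order $r$. The number $\mu(t_2)$ is negative and of exact order $R^\circ$, while the other $\mu(t_i)$ stay away from zero. Thus the term $i=2$ dominates (10), and $\beta$ is positive and of order $r/R^\circ\to0$.

For part 2, we have $\mu(t_i)<0<\mu(\zeta)$ for all $i$, so $\beta>0$. The partial fraction expansion and (10) give

$$\Psi(\lambda_*)-\Psi(0)=\frac{\lambda_*c_0}{\mu(\zeta)}\Big(1-\frac\beta2\Big).$$

The product form of $\Psi$ shows that $\Psi(\lambda_*)>0>\Psi(0)$. Hence $\beta<2$.

If $p$ is odd, $P^\circ$ increases from $0$ to $+\infty$ on $[t_{p-1},\infty)$. We may then take $r$ small, choose the $\lambda_j$ as above, and solve $P^\circ(\lambda_*)=1$ with $\lambda_*>\lambda_p$. □

Part 2 does not require $r$ to be small. For example, take $P^\circ(\lambda)=4\lambda^3-6\lambda^2+1$, $r=1/2$ and $R^\circ=1$. One configuration is $(\lambda_1,\lambda_2,\lambda_3,\lambda_*)\approx(0.326,0.674,1.440,1.5)$. Here $|P^\circ|<r$ on the negative interval with endpoints approximately $-0.440$ and $-0.266$.

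The linearization of (9) has the eigenvalue $\beta-1$ and $p-2$ eigenvalues equal to $-1$. The following lemma shows that summable errors cannot accumulate to a large drift in these neutral directions.

**Lemma 3.3** *Fix a stable configuration and a neighborhood $U$ of $z^\circ$. There is $\eta>0$ with the following property. Perturb $\lambda_1,\dots,\lambda_p,\lambda_*$ by at most $\eta$, and define $F$ and $\zeta(\cdot,\cdot)$ from the perturbed values. Suppose that a finite sequence satisfies*

$$z_{k+1}=-z_k+F(\zeta(z_k,R_k))+e_k,$$

$$\|z_0-z^\circ\|+|R_0-R^\circ|+\sum_k\|e_k\|+\sum_k|R_{k+1}-R_k|\le\eta .$$

*Then every $z_k$ lies in $U$.*

*Proof.* Put $\zeta_k=\zeta(z_k,R_k)$ and $d_k=\zeta_{k+1}-\zeta_k$. Subtracting consecutive equations gives

$$z_{k+2}-z_k=F(\zeta_{k+1})-F(\zeta_k)+e_{k+1}-e_k. \tag{11}$$

While the points lie in a small ball $U'\subset U$ about $z^\circ$, the mean value theorem applied to $\zeta_{k+2}-\zeta_k=d_{k+1}+d_k$ yields

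$$d_{k+1}=(\beta_k-1)d_k+O\big(\|e_k\|+\|e_{k+1}\|+|R_{k+2}-R_k|\big),$$

with $\beta_k$ close to $\beta$. Choose $U'$ and $\eta$ so that $|\beta_k-1|$ is bounded by a constant less than one. Choose a smaller concentric ball $U''$ from which one step cannot leave $U'$.

The points $z_0,z_1$ are within $O(\eta)$ of $z^\circ$, and $d_0=O(\eta)$. Suppose that $z_0,\dots,z_{j-1}\in U''$, so that $z_j\in U'$. The recurrence gives $\sum_{k<j}|d_k|=O(\eta)$, uniformly in $j$. Summing (11) over indices of one parity gives $z_j=z^\circ+O(\eta)$. Hence $z_j\in U''$ when $\eta$ is small, and the induction continues. □

### 3.2 Two-dimensional subspaces

For $p=2$ we use a cycle of four steps, one of which follows a Ritz vector of negative curvature to the boundary of the box. It comes from a planar map. For $a,V,B>0$, put

$$N=\sqrt{V^2+B^2},\qquad \theta=\frac{B^2-aV^2}{N^2},\qquad m=\begin{cases}\min\{\theta^{-2},N^{-1}\},&\theta>0,\\ -N^{-1},&\theta<0,\end{cases}$$

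and define

$$\Phi_a(V,B)=\big(V\,|1-a^2m|,\ B\,|1-m|\big). \tag{12}$$

We first show that the fourth iterate of this map has a trapping region.

**Lemma 3.4** *For all small $a>0$, there is a compact set $D\subset(0,\infty)^2$ with nonempty interior that $\Phi_a^4$ maps into its interior. Along these four steps, $V$, $B$ and $\theta$ do not vanish.*

*Proof.* Put $\tau=B/V$, and introduce coordinates $(W,L)$ by $V=aW$ and $\tau^2=2Ve^L$. Consider a compact set of $(W,L)$ with $W>0$ and $2We^L\ne1$. Let $\sigma$ be the sign of $1-2We^L$, which is the sign of $-\theta$.

Since $\theta^2=O(a^2)<N$, the first step has $m=-\sigma/N$. It gives

$$V_1=V+\sigma a^2(1-\tau^2/2)+O(a^4),\qquad B_1=\tau\big(1-\tau^2/2+\sigma V+O(a^2)\big).$$

Put $\xi=V_1^2/B_1^2=Ve^{-L}/2+O(a^2)$. At the second step, $\theta=(1-a\xi)/(1+\xi)$ and $N=O(\sqrt a)$, so $m=\theta^{-2}$. Thus

$$V_2=V_1\big(1-a^2+O(a^3)\big),\qquad B_2=\frac{2V_1^2}{B_1}\big(1+a+\xi/2+O(a^2)\big).$$

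In the new coordinates, these two steps read

$$W_2=W+\sigma a-a^2W(1+\sigma e^L)+O(a^3),$$

$$L_2=-L+a\Big[\sigma\big(W^{-1}-2W\big)+2+W\big(2e^L+\tfrac12e^{-L}\big)\Big]+O(a^2).$$

Work near $W=\sqrt{2/7}$ and $e^L=\sqrt2-1$. There $2We^L<1<2We^{-L}$, so the first pair of steps has $\sigma=1$ and the second has $\sigma=-1$. Composing them gives

$$W_4=W-2a^2W(1+\sinh L)+O(a^3),$$

$$L_4=L-a\big(2W^{-1}-4W+3W\sinh L\big)+O(a^2).$$

The functions $X=(7-2W^{-2})/3$ and $Y=1+\sinh L-X$ are local coordinates that vanish at the chosen point. They satisfy

$$X_4=X-\tfrac83a^2W^{-2}(X+Y)+O(a^3),\qquad Y_4=(1-3aW\cosh L)\,Y+O(a^2).$$

Fix a small $c>0$ and let $D=\{|X|\le2c,\ |Y|\le c\}$. On $D$,

$$|X_4|\le2c-\tfrac83a^2W^{-2}c+O(a^3),\qquad |Y_4|\le c-3aWc+O(a^2).$$

For small $a$, these bounds are less than $2c$ and $c$, respectively. □

The next lemma transfers the trapping region to the algorithm.

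**Lemma 3.5** *Let $p=2$, fix $a$ and $D$ as in Lemma 3.4, and fix a sufficiently small $\kappa>0$. Suppose that the spectrum of $H_*$ consists of three nonempty clusters sufficiently close to $-a$, $\kappa$ and $1$. Write $g=g_-+u+g_+$ accordingly, and put*

$$V=\frac{a\|g_-\|}{\kappa\|u\|},\qquad B=\frac{\|g_+\|}{\kappa\|u\|}.$$

*If $x_0$ is close enough to $x_*$ and $(V,B)\in D$ at $x_0$, then Algorithm RB converges linearly to $x_*$.*

*Proof.* First take a quadratic with exactly these three eigenvalues, and $\bar\rho=0$. Let $\kappa\to0$, with $(V,B)$ in a compact set on which $\theta\neq0$. The $2\times2$ Lanczos matrix has diagonal entries $\kappa+O(\kappa^2)$ and $\theta+o(1)$, and off-diagonal entry $\kappa N(1+o(1))$.

Its Ritz values are therefore $\kappa+O(\kappa^2)$ and $\theta+o(1)$. The corresponding ratios $b_i/\|g\|$ are $1+o(1)$ and $\kappa N|\theta|^{-1}(1+o(1))$. By Lemma 2.2, the affine function $Q$ takes the values $\kappa(1+o(1))$ and $m\theta+o(1)$ at these points. Hence

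$$P(\lambda)\to1-m\lambda^2,\qquad P(\kappa)=1-\kappa^2(1+o(1)).$$

The update of $(V,B)$ thus converges uniformly to (12). For small fixed $\kappa$, four steps map $D$ into its interior, and each step contracts $\|u\|$ by a factor uniformly less than one.

Now keep $a$ and $\kappa$ fixed. Along these four steps, all three components are comparable to $\|g\|$, and the Ritz values stay away from zero and from each other. By Lemma 2.2 and (4), the update of the three normalized component norms changes arbitrarily little when the clusters are narrow and $x$ is close to $x_*$. Both the strict inclusion and the contraction persist. All first trial steps are accepted, and induction completes the proof. □

### 3.3 Main results

The index of a symmetric matrix is its number of negative eigenvalues. By a truncated open cone at $x_*$ we mean the intersection of a nonempty open cone with vertex $x_*$ and an open ball about $x_*$.

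**Theorem 3.1** *Let $\kappa>0$, $2\le p\le n-2$ and $1\le\iota\le n-p-1$. There is a nonempty open set $\mathcal H$ of nonsingular symmetric $n\times n$ matrices of index $\iota$ with the following property.*

*Let $f$ have a locally Lipschitz Hessian, let $\nabla f(x_*)=0$ and $\nabla^2f(x_*)\in\mathcal H$, and let $\bar\rho\ge0$. Then Algorithm RB converges linearly to $x_*$ from every point of some truncated open cone at $x_*$, for every choice of the cubic parameters in (2). No trial step is rejected.*

*If $p\ge3$, all the computed Ritz values are bounded below by a positive constant. In this case $\mathcal H$ can also be chosen so that the negative eigenvalues exceed the positive ones in modulus by any prescribed factor.*

*Proof.* Multiplying $f$ and the $\rho_i$ by a positive constant, and dividing $\kappa$ by it, leaves the iterates unchanged. So it suffices to treat one value of $\kappa$. The case $p=2$ then follows from Lemma 3.5, with $\iota$ eigenvalues in the negative cluster.

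Let $p\ge3$. Take a configuration from part 1 of Lemma 3.2, with $|\zeta|/t_{p-1}$ as large as desired, and choose $\kappa$ so that $1-\kappa\lambda_*=R^\circ$. Form a matrix in which $\lambda_*,\lambda_1,\dots,\lambda_p$ are simple eigenvalues, $\zeta$ has multiplicity $\iota$, and all remaining eigenvalues equal $t_1$. Then $P^\circ$ vanishes at the hidden eigenvalues. Let $\mathcal H$ be a small neighborhood of this matrix, and $U$ a small neighborhood of $z^\circ$.

Since $(R^\circ)^2<r<R^\circ<1$, we can choose $r_-<r<r_+<R_-<R^\circ<R_+<1$ with $R_+^2<r_-$. When $z\in U$ and $\varepsilon$ is small, Lemma 3.1 gives

$$R_-\le\frac{\|u^+\|}{\|u\|}\le R_+,\qquad r_-\le\frac{\|w^+\|}{\|w\|}\le r_+,\qquad \|h^+\|\le\frac{r_-}{2}\|h\|+C\Gamma\|u\|^2. \tag{13}$$

Thus $\|w\|/\|u\|$ and $\Gamma\|u\|^2/\|w\|$ contract geometrically. The ratio $\|h\|/\|w\|$ is at least halved, up to an additive term $O(\Gamma\|u\|^2/\|w\|)$. Since $\delta=\kappa\|g\|$, the last two terms in $\varepsilon$ are bounded by a multiple of the first three. Consequently, for some $\chi<1$,

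$$\varepsilon_k\le C\chi^k\varepsilon_0$$

as long as the preceding $z_j$ lie in $U$.

The errors in (9) therefore have sum $O(\varepsilon_0)$, and $R_k$ is constant. Suppose that $\mathcal H$, $\|z_0-z^\circ\|$ and $\varepsilon_0$ are small enough. Then Lemma 3.3 shows by induction that $z_k\in U$ for all $k$. By (13), the gradients tend to zero linearly. Lemmas 3.1 and 2.2 give the claims about Ritz values and acceptance.

It remains to describe the initial points. The requirements on $z_0$, $\|w_0\|/\|u_0\|$ and $\|h_0\|/\|w_0\|$ define an open cone $\mathcal C$ of gradients. The terms containing $\Gamma$ tend to zero with $\|g_0\|$, uniformly on compact sets of directions in $\mathcal C$. Since $g_0=H_*(x_0-x_*)+O(\|x_0-x_*\|^2)$, every compact set of directions in $H_*^{-1}\mathcal C$ is admissible near $x_*$. □

For example, the theorem applies to the coercive polynomial $\frac12x^TH_*x+\|x\|^4$ with $H_*\in\mathcal H$. Since $\mathcal H$ is open, a small smooth perturbation of this function, such as a random linear term, does not remove the attraction.

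The next theorem shows that the attracted directions can be the overwhelming majority.

**Theorem 3.2** *Let $p\ge2$ and $\kappa>0$. There are $c,C>0$ such that, for all large $n$, some nonsingular symmetric $n\times n$ matrix $H_*$ of index at least $cn$ has the following property. Let $f$ have a locally Lipschitz Hessian and a stationary point $x_*$ with Hessian $H_*$, and let $\bar\rho\ge0$. If $x_0$ is uniformly distributed in the ball of radius $t$ about $x_*$, then Algorithm RB satisfies*

$$\liminf_{t\downarrow0}\ \Pr\{x_k\to x_*\}\ge1-Ce^{-cn}.$$

*Proof.* For $p\ge3$, use the eigenvalues $\lambda_*,\lambda_1,\dots,\lambda_p,\zeta$ of the preceding proof. For $p=2$, use the three eigenvalues in Lemma 3.5. In both cases, rescale them for the given $\kappa$.

The convergence arguments allow arbitrary multiplicities. They give a cone of admissible directions described by an open, scale-invariant condition on the squared norms of the eigenspace components. This condition does not depend on the multiplicities or on $\Gamma$.

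Choose a vector of positive squared norms that satisfies the condition, and take the multiplicities proportional to its entries, up to rounding. For a standard Gaussian vector, the squared component norms are independent chi-square variables with these degrees of freedom. By Chernoff's bound, they satisfy the condition with probability at least $1-Ce^{-cn}$. This probability is the spherical measure of the cone. Every compact set of its directions is attracted at small radii, and the result follows. □

## 4 Steps without a shrinking radius

The implemented method [2, Algorithm 3.1] keeps the initial radii in $[\delta_{\min},\delta_{\max}]$. Apply it to a quadratic, with initial radius $\delta=\delta_{\max}$ and zero initial cubic parameters. The secant parameters then remain zero, every step is accepted, and the radius remains $\delta$. We stop only when $\|\nabla f(x_k)\|\le tol$.

The following theorem shows that the box can attract these iterates to a ridge that leads to the saddle.

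**Theorem 4.1** *Let $p\ge3$ be odd and $n\ge p+2$. There are a nonsingular indefinite matrix $H$, a unit eigenvector $e$, a nonempty relatively open set $\Omega\subset e^\perp$ and a constant $C$ with the following property. If $0<tol<\delta$ and*

$$x_0\in Te+\delta\,\Omega,\qquad T\ge C\delta\big(1+\log(\delta/tol)\big),$$

*then the iteration just described, applied to $\frac12x^THx$, stops within distance $\|H^{-1}\|\,tol$ of the saddle. All Ritz values used by its steps are positive.*

*Proof.* By scaling, assume that $\delta=1$. Take a configuration with $R^\circ=1$ and $\lambda_*>\lambda_p$ from Lemma 3.2. Let $\lambda_*$ and the $\lambda_j$ be simple eigenvalues of $H$, let all others equal $\zeta$, and let $e$ belong to $\lambda_*$. Here $\Gamma=0$. Define $\Omega$ by requiring $\|z_0-z^\circ\|$, $\|w_0\|$ and $\|h_0\|/\|w_0\|$ to be small.

Fix a large constant $G$. While $\|g_k\|\ge G$ and $z_k$ is near $z^\circ$, the number $R_k=1-\lambda_*/\|g_k\|$ is close to one. By Lemma 3.1, the three nonzero terms in $\varepsilon_k$ contract by a factor $\chi<1$, and

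$$\|g_{k+1}\|=(\|g_k\|-\lambda_*)(1+O(\varepsilon_k)). \tag{14}$$

Thus $1/\|g_k\|\le1/G$, and this quantity can decrease by only $O(\varepsilon_k/G)$ in one step. The total variation of $R_k$ is therefore $O(1/G)$. Lemma 3.3 keeps $z_k$ near $z^\circ$ up to the first index $K$ with $\|g_K\|<G$. By (14), $K$ is finite and $K\ge c_1T-c_2$ for positive constants $c_1,c_2$.

For the remaining steps, consider any $z$ and any $R\in[0,1]$ in (7). Since $p-1$ is even and all $t_i<\lambda_*$, we have $\ell(\lambda_*)\ge0$. Hence $\ell(\lambda_j)\ge1-\lambda_j/\lambda_*>0$, so $P_{z,R}(\lambda_j)\neq0$. Lemma 3.1 therefore applies on every compact set of $z$. For small $\varepsilon$, one step maps that set into another compact set.

Consider the next $\lceil G/\lambda_*\rceil+1$ steps, for as long as $\|g_k\|>tol$. If $\chi^K/tol$ is small, then $z_k$ stays in a fixed compact set, and $\|w_k\|$ and $\|h_k\|/\|w_k\|$ remain $O(\chi^K)$. Thus $\varepsilon_k=O(\chi^K/tol)$ and

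$$\|g_{k+1}\|\le\max\{0,\|g_k\|-\lambda_*\}+O(\chi^K/tol).$$

If $\chi^K$ is a sufficiently small multiple of $tol^2$, the stopping test is met during these steps. The bound on $T$ ensures this. Lemma 3.1 gives positivity of the Ritz values throughout. □

The cross-section $\delta\Omega$ does not shrink with the tolerance. With a ball, Proposition 2.1 allows termination only if the initial gradient component in the negative eigenspace already has norm at most $tol$.

Clipping is not the only separable modification that can produce a negative root. Suppose that the model uses the curvatures $1/\varphi(\theta_i)$, with no cubic terms and no active bounds. The iteration is

$$x^+=x-\sum_i\varphi(\theta_i)\,b_iq_i. \tag{15}$$

We say that it converges to a saddle *undetected* if it converges there and all its Ritz values are positive. The next theorem determines when this can happen from an open set.

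**Theorem 4.2** *Let $p\ge2$ and $\varphi\in C^{p-1}(0,\infty)$, with $0<\theta\varphi(\theta)<1$ for all $\theta>0$.*

1. *If $(-1)^{p-1}\varphi^{(p-1)}\ge0$, then for every nonsingular indefinite quadratic form, the initial points from which (15) converges to the saddle undetected lie in a proper subspace.*
2. *Otherwise, there is such a quadratic form in $p+1$ variables for which these points contain a nonempty open cone.*

*Proof.* Suppose that $(-1)^j\varphi^{(j)}\ge0$ for some $j\ge2$. Then $(-1)^{j-1}\varphi^{(j-1)}$ is nonincreasing. If it were negative somewhere, $|\varphi|$ would tend to infinity, contrary to $0<\varphi(\theta)<1/\theta$.

In case 1, it follows that $(-1)^j\varphi^{(j)}\ge0$ for all $j<p$. At any $\lambda<0$, every term in Newton's formula for $Q(\lambda)$ is then nonnegative, and the first is positive. Hence $P(\lambda)>1$. Convergence requires the initial components in the negative eigenspaces to vanish.

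In case 2, choose distinct $t_1,\dots,t_p>0$ whose divided difference satisfies $(-1)^{p-1}\varphi[t_1,\dots,t_p]<0$. Let $Q^\circ$ interpolate $\varphi$ at these points, and put $P^\circ=1-\lambda Q^\circ$. Then $P^\circ(\lambda)\to-\infty$ as $\lambda\to-\infty$, so $P^\circ$ has a root $t_0<0$. Also $0<P^\circ(t_j)<1$ for $j\ge1$.

Take $H=\operatorname{diag}(t_0,\dots,t_p)$, write $g=(g^0,\dots,g^p)$ with $g^1,\dots,g^p\ne0$, and put $\varepsilon=\max_{j\ge1}|g^0/g^j|$. If $g^0\neq0$, then $\mathcal K$ is the hyperplane whose normal has entries

$$\Big(g^j\prod_{i\ne j}(t_j-t_i)\Big)^{-1}.$$

As $\varepsilon\to0$, this hyperplane tends to the positive eigenspace, and it equals that eigenspace when $g^0=0$. Hence the Ritz values tend to $t_1,\dots,t_p$, and $P\to P^\circ$. For small $\varepsilon$, each step thus at least halves $\varepsilon$ and contracts $g$ by a fixed factor. □

In particular, a $C^\infty$ function $\varphi$ as in the theorem falls under case 1 for every $p$ if and only if it is completely monotone. For a fixed $\nu>0$, the shift $\varphi(\theta)=1/(\theta+\nu)$ has this property. The function $\varphi(\theta)=(\theta^2+\nu^2)^{-1/2}$ is decreasing but not convex. It falls under case 1 for $p=2$ and under case 2 for every $p\ge3$.

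## 5 Final remarks

The ball and the Ritz box define equivalent norms, and the first-order theory of [2] covers both. They nevertheless behave differently near saddles, because the step extends outside the Ritz values by polynomial extrapolation. With a gradient-proportional radius, an intermediate number of Lanczos steps can create an attracting set that is absent, on quadratics, for $p=1$ and $p=n$.

For the quadratic model, amplification can be restored in closed form. Use (3) with

$$\nu=\max\big\{0,\ \max_i\,(b_i/\delta-\theta_i)\big\}.$$

This step costs $O(p)$ operations and lies in the same box. It is either the unconstrained minimizer on $\mathcal K$ or the minimizer over a ball of radius $\|y\|\ge\delta$. It therefore gives at least the model decrease of the ball of radius $\delta$, and Proposition 2.1 applies to it.

Several questions remain. We have not decided whether [2, Algorithm 3.1] with zero tolerance avoids saddles almost surely, since Theorem 4.1 concerns a positive tolerance. For Algorithm RB, the case $p=n-1$ is settled here only for $n=3$, by Lemma 3.5. Finally, we have not studied the effect of rounding, or how often these spectra arise in applications.
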